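# Zero-Loss Connectivity: The Extremal Configurations of a Persistent Homology Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

The connectivity loss of topology-aware contrastive learning asks that all death times in a batch of $q$ views equal one prescribed radius. We ask what the largest sets in $\mathbb R^d$ with zero loss on every batch look like. For $q\ge3$ and $d>q^2-5q+8$, we prove that the regular cross-polytope is the unique answer. Finite projective planes show that this threshold is exact for infinitely many $q$. For larger batches, the maximum size passes through four regimes, $2d$, $qd^{1/3}$, $dq^{1/3}$ and $2q$, with sharp leading constants. Dimension and batch size therefore play symmetric roles. We also determine the order of the maximum when the death times may vary in a window, up to an asymptotically optimal width. One step is of independent interest: among $p\gg d^{3/2}$ non-overlapping congruent balls in $\mathbb R^d$, at most a $\frac12+o(1)$ fraction of the pairs touch.

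## 1. Introduction

Contrastive objectives pull the augmented views of a sample toward a single point. To prevent this collapse, Sun, Qian and Wang (2026) add the connectivity loss of Hofer et al. (2019), which drives the death times of each batch of views toward a radius $\eta$. Both papers observe that such a constraint limits the number of distinct representations, and both estimate the limit by a packing bound that is exponential in the dimension. Neither describes the configurations that the loss accepts.

The question is not immediate, because the loss sees only a spanning tree of each batch. If batches are pairs, all distances must equal $\eta$, and the largest solution is a regular simplex. With batches of four, only three of the six distances are fixed. The seven vertices of an equilateral pentagonal bipyramid in $\mathbb R^3$ then have zero loss on every batch. One might expect each further increase in batch size to admit larger and more varied sets. In high dimension this does not happen: **every batch size from $3$ to about $\sqrt d$ has the same unique largest solution.**

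Our contributions are the following.

- We find the exact maximum and its unique extremal configuration for $d>q^2-5q+8$, and we show that the threshold is sharp (Theorems 3.3 and 3.4).
- We obtain sharp asymptotics for larger batches (Theorem 4.3), using a contact bound for arbitrary packings of congruent balls (Theorem 4.2).
- We determine the order of the maximum jointly in the dimension, the batch size and the width of a narrow $\alpha$–$\beta$ window (Theorem 5.1).

All proofs are in the appendices.

## 2. Related Work

### 2.1. Connectivity Losses

Hofer et al. (2019) introduced $\alpha$–$\beta$ connectivity. They showed that if every $q$-subset of a $p$-point set has this property, then each point has at least $p-q+1$ neighbors in an annulus. They bounded the capacity of that annulus by volume. Sun et al. (2026, Theorem 4.4 and Lemma 4.5) apply this reasoning to augmented views and replace volume by a spherical-code bound. At zero loss, greedy coloring also gives the elementary bound $p\le(q-1)(d+1)$. For $q=d$ this is about $d^2$, whereas we show that the maximum is $(1+o(1))d^{4/3}$.

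### 2.2. Spectral Methods in Discrete Geometry

Rankin (1955) proved that at most $2d$ unit vectors in $\mathbb R^d$ have pairwise nonpositive inner products. Balla (2023) obtained $(2+o(1))d$ when the inner products are at most $o(d^{-2/3})$. Our sets come with no prescribed sphere or angle, but we borrow the test vector of Balla's Lemma 7. The matrix we study also appears in work on almost-equidistant sets (Polyanskii, 2017). Deleting the neighborhood of a small subgraph with a large eigenvalue is an idea from equiangular lines (Jiang et al., 2021; Balla & Bucić, 2024, Lemmas 2.2–2.3). We need a weighted version with an exact count. Our third-moment arguments are instances of the positivity method of Delsarte et al. (1977), and one uses matrix scaling in the spirit of Sinkhorn (1964).

The closest construction is due to Chen (2015), who built ball packings from generalized quadrangles. These give the lower bound of Theorem 4.3 in the case $q\sim d$. Our construction is a variant of the codes of Kasami (1966). The large second eigenspace of a projective plane was used for another purpose by Kaluža and Tancer (2019).

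## 3. Zero-Loss Configurations

### 3.1. Batch Connectivity and Capacity

The zero-dimensional death times of a finite set $S\subset\mathbb R^d$ are the edge lengths $t$ of a minimum spanning tree. The connectivity loss is $\mathcal L_\eta(S)=\sum_t|\eta-t|$.

**Definition 3.1.** (Capacity). Let $q\ge2$, $\alpha>0$, $\varepsilon\ge0$ and $\beta^2=(1+\varepsilon)\alpha^2$. A finite set $X\subset\mathbb R^d$ with $|X|\ge q$ is *admissible* if every $q$-subset has all its death times in $[\alpha,\beta]$. The *capacity* $N(d,q,\varepsilon)$ is the largest size of an admissible set. We write $N(d,q)=N(d,q,0)$.

The capacity does not depend on the scale $\alpha$. When $\varepsilon=0$, admissibility says that $\mathcal L_\alpha$ vanishes on every batch, and we call $X$ a *zero-loss set*. Constraining all pairwise distances, as in the smooth surrogate of Sun et al. (2026, Eq. (6)), is the case $q=2$, where $N(d,2)=d+1$.

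Call a pair *far* if its distance exceeds $\beta$, and *near* otherwise. The far pairs form the *far graph*.

**Lemma 3.2.** (Graph Criterion). *A set of at least $q$ points is admissible if and only if all its distances are at least $\alpha$ and its far graph contains no $K_{a,b}$ with $a,b\ge1$ and $a+b=q$. Moreover:*

1. *The graph condition forces all far degrees to be at most $q-2$.*
2. *The graph condition holds if all far degrees are at most $q-2$ and any two points have fewer than $q/2$ common far neighbors.*
3. *$N(d,q,\varepsilon)\ge\max\{d+1,q\}$, and $N$ is nondecreasing in each argument.*

### 3.2. Rigidity

Put $D_q=q^2-5q+8$.

**Theorem 3.3.** (Cross-Polytope Rigidity). *For all $q\ge3$ and $d\ge1$,*
$$N(d,q)\le\max\{2d,\ d+D_q\}.$$
*If $d\ge D_q$, then $N(d,q)=2d$. If $d>D_q$, every zero-loss set of size $2d$ is the vertex set of a regular cross-polytope.*

**Remark:** Sun et al. use four views per anchor and branches of dimension $8$ to $128$. Since $D_4=4$, the theorem applies to the exact loss at all these settings. The bipyramid from the introduction attains the other term of the bound, so $N(3,4)=7$.

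**Theorem 3.4.** (Sharpness of the Threshold). *Let $n=q-3$.*

1. *If $n\in\{0,1\}$, or if a projective plane of order $n$ exists, then dimension $d=D_q$ contains a zero-loss set of size $2d$ that is not a regular cross-polytope.*
2. *If $n$ is the square of a prime power, then $N(d,q)>2d$ for $d=D_q/2-1$.*

**Remark:** The uniqueness threshold is thus exact whenever $q-3$ is a prime power. In the setting of part 2, the dimension from which $N(d,q)=2d$ always holds lies between $D_q/2$ and $D_q$.

## 4. Analysis of Large Batches

### 4.1. The Mechanism of Growth

For larger batches, algebraic codes are far larger than the cross-polytope.

**Proposition 4.1.** (Quadratic Codes). *Let $Q$ be a prime power, let $k\ge8$ divide $Q$, and let $1\le m\le Q$ and $j\ge1$ be integers. Then*
$$N(kQ^2,\,mQ^2)\ge kmQ^2,\qquad N(jQ^3,\,mQ^2,\,Q^{-2})\ge jmQ^3 .$$

### 4.2. The Mechanism of Saturation

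A zero-loss set much larger than $q$ has almost all its pairs at the minimum distance. The next theorem shows where this becomes impossible.

**Theorem 4.2.** (Half-Contact Bound). *There is an absolute constant $C$ such that, among any $p\ge2$ distinct points of $\mathbb R^d$, the number of unordered pairs at the minimum distance is at most*
$$\Big(\tfrac14+C\,(d^{3/2}/p)^{1/7}\Big)p^2 .$$

**Remark:** The scale $d^{3/2}$ is optimal. With $m=Q$ and $d=kQ^2$, Proposition 4.1 gives $d^{3/2}/\sqrt k$ points with all but a $1/k$ fraction of their pairs at the minimum distance. The constant $\frac14$ is optimal by part 4 of the next theorem.

### 4.3. Sharp Capacity Bounds

We write $a\ll b$ for $a/b\to0$, and $a\sim b$ for $a/b\to1$.

**Theorem 4.3.** (Four Regimes). *Let $d\to\infty$ and $q=q(d)$.*

1. *If $3\le q\ll d^{2/3}$, then $N(d,q)\sim2d$.*
2. *If $d^{2/3}\ll q\le d$, then $N(d,q)\sim qd^{1/3}$.*
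3. *If $d\le q\ll d^{3/2}$, then $N(d,q)\le(1+o(1))\,dq^{1/3}$. Asymptotic equality holds for $q=\lfloor d^\nu\rfloor$, for every fixed rational $\nu\in[1,\frac32)$.*
4. *If $d^{3/2}\ll q\le d^2/32$, then $N(d,q)\sim2q$.*

**Remark:** Exchanging $d$ and $q$ exchanges the first formula with the fourth and the second with the third. The definition of capacity has no such symmetry.

## 5. Sensitivity to the Window Width

Training can only keep death times near $\eta$, so we now allow $\beta>\alpha$.

**Theorem 5.1.** (Capacity Law). *Fix $\theta\in(0,1)$. For all $d\ge1$, $q\ge2$ and $0\le\varepsilon\le2\theta/\sqrt{d+1}$,*
$$N(d,q,\varepsilon)=\Theta\Big(d+q+\min\big\{dq^{1/3},\ qd^{1/3}+\varepsilon dq\big\}\Big),$$
*with constants depending only on $\theta$.*

**Remark:** Windows with $\varepsilon=O(d^{-2/3})$ never change the order of the capacity. The range of $\varepsilon$ is asymptotically optimal. When $d\ge4$ is a power of $4$, there are $d/2+1$ orthonormal bases of $\mathbb R^d$ whose cross inner products are all $\pm d^{-1/2}$ (Calderbank et al., 1997). The union of these mutually unbiased bases gives $N(d,2,\varepsilon)>d^2/2$ at $\varepsilon=2/(\sqrt d-1)$.

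**Limitations.** We require the constraint on every batch of distinct points, and we make no claim about which configurations training finds. The upper bounds apply to normalized encoders, while the constructions are stated in $\mathbb R^d$. Outside the cases listed in Theorems 3.3 and 4.3, Theorem 5.1 gives the order of the capacity but not its leading constant.

## 6. Conclusion

The spanning tree in the connectivity loss gives less freedom than it appears to. Passing from pairs to triples replaces the simplex by the cross-polytope, which stays uniquely optimal until $q$ is about $\sqrt d$. The capacity begins to grow to first order only near $q=d^{2/3}$. From then on its order is symmetric in dimension and batch size.

## References

- Balla, I. Small codes. arXiv:2305.19047, 2023.
- Balla, I. and Bucić, M. Equiangular lines via improved eigenvalue multiplicity. arXiv:2409.16219, 2024.
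- Calderbank, A. R., Cameron, P. J., Kantor, W. M., and Seidel, J. J. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.* 75, 1997.
- Chen, H. Ball packings with high chromatic numbers from strongly regular graphs. arXiv:1502.02070, 2015.
- Delsarte, P., Goethals, J.-M., and Seidel, J. J. Spherical codes and designs. *Geom. Dedicata* 6, 1977.
- Hirschfeld, J. W. P. *Projective Geometries over Finite Fields*, 2nd ed. Oxford, 1998.
- Hofer, C., Kwitt, R., Dixit, M., and Niethammer, M. Connectivity-optimized representation learning via persistent homology. *ICML*, 2019.
- Jiang, Z., Tidor, J., Yao, Y., Zhang, S., and Zhao, Y. Equiangular lines with a fixed angle. *Ann. of Math.* 194, 2021.
- Kaluža, V. and Tancer, M. Even maps, the Colin de Verdière number and representations of graphs. arXiv:1907.05055, 2019.
- Kasami, T. Weight distribution formula for some class of cyclic codes. Technical report, University of Illinois, 1966.
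- Polyanskii, A. On almost-equidistant sets II. arXiv:1708.02039, 2017.
- Rankin, R. A. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.* 2, 1955.
- Sinkhorn, R. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.* 35, 1964.
- Sun, J., Qian, Y., and Wang, Y. Topology-aware contrastive learning: Regulating representation connectivity via persistent homology. *ICML*, 2026.

## A. Proof of Section 3

Throughout, $\mathbf 1$ is the all-ones vector and $J=\mathbf 1\mathbf 1^\top$. A bar denotes an average over the points. The norms $\|\cdot\|_2$ and $\|\cdot\|_3$ are entrywise.

### A.1. Proof of Lemma 3.2

The smallest death time of a batch is its smallest distance. The largest is at most $\beta$ exactly when the near pairs connect the batch. This fails exactly when the batch splits into two nonempty parts with all cross pairs far, which proves the criterion.

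Part 1 is the case $a=1$. For part 2, a $K_{a,b}$ with $2\le a\le b$ gives two points with $b\ge q/2$ common far neighbors.

For part 3, take $q$ equally spaced collinear points, or a regular simplex. Monotonicity in $d$ and $\varepsilon$ is clear. The graph condition for $q$ implies the one for $q+1$, and sets with fewer than $q+1$ points are covered by $N(d,q+1,\varepsilon)\ge q+1$. ∎

### A.2. Proof of Theorem 3.3

We first fix notation used in all the upper bounds. Scale so that $\alpha=\sqrt2$, and let $X=\{x_1,\dots,x_p\}$ have centroid $0$ and Gram matrix $G$. Define
$$W_{ij}=\tfrac12\|x_i-x_j\|^2-1\ge0\quad(i\ne j),\qquad W_{ii}=0,\qquad M=I-W .$$
Near pairs have $W_{ij}\le\varepsilon$. Let $F$ agree with $W$ on far pairs and vanish elsewhere, so that $F=W$ when $\varepsilon=0$. Put
$$r_i=\sum_jW_{ij},\qquad f_i=\sum_jF_{ij},\qquad s_i=\sum_jF_{ij}^2,\qquad \sigma=\max_is_i .$$

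If a symmetric matrix $K$ has nonnegative trace and at most $n$ positive eigenvalues, Cauchy–Schwarz gives
$$(\operatorname{tr}K)^2\le n\|K\|_2^2. \tag{1}$$

**Lemma A.1.** *Let $h_i=\big(r_i-\frac{\bar r+1}2\big)/p$.*

1. *$G=M+h\mathbf 1^\top+\mathbf 1h^\top$.*
2. *For every real $c$, the matrix $M+cJ$ is positive semidefinite on $\mathbf 1^\perp$ and has at most $d+1$ positive eigenvalues.*
3. *The vector $u=s_ie_i+Fe_i$ satisfies $u^\top Mu\le-s_i(s_i-1)$, and*
$$s_i(s_i-1)\le2(s_i+f_i)\Big(s_ih_i+\sum_jF_{ij}h_j\Big). \tag{2}$$

*Proof.* Polarization gives part 1 with $h_i=(\|x_i\|^2-1)/2$. The equation $G\mathbf 1=0$ reads $1-r_i+ph_i+p\bar h=0$, which yields the stated formula for $h_i$.

Consequently $M+cJ=G+g\mathbf 1^\top+\mathbf 1g^\top$ for some vector $g$. The added term has at most one positive eigenvalue, and its quadratic form vanishes on $\mathbf 1^\perp$. Since $G$ is positive semidefinite of rank at most $d$, part 2 follows.

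Finally, $\|u\|^2=s_i^2+s_i$, while $u^\top Wu\ge2s_i^2$ because $u$ and $W$ are nonnegative. This bounds $u^\top Mu$. Inequality (2) follows from $u^\top Gu\ge0$. ∎

*Proof of Theorem 3.3.* Let $X$ be a zero-loss set and put $\Delta=q-2$. Then $D_q=\Delta^2-\Delta+2$.

**Case 1: $\sigma\le1$.** We show that if $p\ge\max\{2d,4\}$, then $p=2d$ and $X$ is a regular cross-polytope.

All entries of $W$ lie in $[0,1]$, so $r_i\ge s_i$. Put $\delta=1-\bar s\in[0,1]$. Then $\operatorname{tr}G=p+\bar r-1\ge p-\delta$. Also $G=\Pi M\Pi$, where $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$, so $\|G\|_2^2\le\|M\|_2^2=p(2-\delta)$. By (1),
$$(p-\delta)^2\le(p+\bar r-1)^2\le dp(2-\delta)\le p^2(1-\delta/2).$$
Hence $\delta(\delta+p^2/2-2p)\le0$. Since $p\ge4$, this forces $\delta=0$.

Equality now holds throughout, so $p=2d$ and $r_i=s_i=1$ for every $i$. Each row of $W$ therefore has exactly one nonzero entry, equal to $1$. The distances are $2$ along a perfect matching and $\sqrt2$ otherwise. These are the distances of $\{\pm e_1,\dots,\pm e_d\}$.

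**Case 2: $\sigma>1$.** We show that $p\le d+D_q$.

By Lemma A.1(3), some principal submatrix of $M$ of order at most $\Delta+1$ is not positive semidefinite. Choose an inclusion-minimal one, $M_A$, so that $2\le|A|\le\Delta+1$. By minimality, the far graph on $A$ is connected.

Let $a$ be supported on $A$ with $a^\top Ma<0$. The matrix $M_A$ is nonsingular. Otherwise, adding a kernel vector to $a$ would cancel one coordinate without changing the quadratic form, contrary to minimality. By Lemma A.1(2), $M_A$ has only one negative eigenvalue, so it has $|A|-1$ positive ones.

Let $\partial A$ be the set of points outside $A$ with a far neighbor in $A$. Since $A$ spans at least $|A|-1$ far pairs,
$$|\partial A|\le\Delta|A|-2(|A|-1)\le\Delta^2-\Delta .$$
The last step uses $|A|\le\Delta+1$ if $\Delta\ge2$, and $|A|=2$ if $\Delta=1$.

Let $B$ be the set of remaining points. The block $M_{AB}$ is zero. We claim that $M_B$ is positive definite. Take $y\ne0$ supported on $B$, and let $z_i=|y_i|$. By Lemma A.1(2) we have $\mathbf 1^\top a\ne0$, so $z-ta\perp\mathbf 1$ for some $t\neq0$. Then
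$$0\le(z-ta)^\top M(z-ta)=z^\top Mz+t^2a^\top Ma<z^\top Mz\le y^\top My,$$
where the last inequality holds because $W$ is nonnegative.

Thus $M_{A\cup B}$ has $p-1-|\partial A|$ positive eigenvalues. By interlacing, this number is at most $d+1$. Hence $p\le d+D_q$.

The two cases prove the upper bound, since $d+D_q\ge3$. For $d\ge D_q$ we have $2d\ge q$, and the cross-polytope is a zero-loss set because its far graph is a matching. For $d>D_q$, a set of size $2d$ must fall under Case 1. ∎

### A.3. Proof of Theorem 3.4

Put $v=n^2+n+1$, so that $D_q=v+1$.

**Part 1.** For $n=0$, take a non-square rhombus with both diagonals longer than its side.

For $n\ge1$, let $L$ be the $v\times v$ incidence matrix of the plane, using a triangle when $n=1$. Since $LL^\top=nI+J$, the adjacency matrix $E$ of the incidence graph has simple eigenvalues $\pm(n+1)$ and eigenvalues $\pm\sqrt n$ of multiplicity $v-1$ each. Set
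$$\gamma=\frac{(n+1)/\sqrt n-1}{2v}\in(0,\tfrac12).$$
Then $I-E/\sqrt n+\gamma J$ is positive semidefinite of rank $v$. It is the Gram matrix of $2v$ points of $\mathbb R^v$ with squared norm $1+\gamma$. Their squared distances are $2+2/\sqrt n$ for incident pairs and $2$ otherwise.

Add the two points $\pm\sqrt{1-\gamma}\,e_{v+1}$. They are at squared distance $2$ from the earlier points and $4(1-\gamma)>2$ from each other. We now have $2D_q$ points in dimension $D_q$. The maximum far degree is $n+1=q-2$, and any two points have at most one common far neighbor. By Lemma 3.2 this is a zero-loss set. Its far graph is not a matching, so it is not a regular cross-polytope.

**Part 2.** Let $n=t^2$. For points $x,y$ of the projective plane over $\mathbb F_{t^2}$, put $L_{xy}=1$ if $\sum_{i=1}^3x_iy_i^t=0$, and $L_{xy}=0$ otherwise. Then $L$ is symmetric, $L\mathbf 1=(n+1)\mathbf 1$, and $L^2=nI+J$.

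The diagonal $\chi$ of $L$ is the indicator of the Hermitian curve. This curve has $t^3+1$ points. The polar line of $x$ meets it in one point if $x$ lies on it, and in $t+1$ points otherwise (Hirschfeld, 1998). Hence $L\chi=(t+1)\mathbf 1-t\chi$.

The matrix $K=tI-L$ has eigenvalue $-(t^2-t+1)$ on $\mathbf 1$, and eigenvalues $0$ and $2t$ on $\mathbf 1^\perp$. Its trace is $t^5+t-1$, so $2t$ has multiplicity $(t^4+t)/2$. Therefore
$$\operatorname{rank}K=(t^4+t)/2+1\le(v-1)/2=d.$$

Put $w_x=\sqrt{t-\chi_x}$ and $w'=w-\bar w\mathbf 1$. The vector $w'$ is a multiple of $\chi-\bar\chi\mathbf 1$, so $Kw'=2tw'$. Thus $z=w'/(2t)-\bar w\mathbf 1/(t^2-t+1)$ satisfies $Kz=w$. Since $|w'_x|<1$ and $\bar w^2\ge t-1$,
$$z^\top Kz=z^\top w<\frac v{2t}-\frac{v(t-1)}{t^2-t+1}<0 .$$
As $K$ has only one negative eigenvalue, it is positive semidefinite on $(Kz)^\perp=w^\perp$. With $\gamma=-1/z^\top w$, the matrix $K+\gamma ww^\top$ annihilates $z$ and is therefore positive semidefinite. Its rank is at most $d$, because $w$ lies in the range of $K$.

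Dividing its $(x,y)$ entry by $w_xw_y$ gives the Gram matrix of $v=2d+1$ points of $\mathbb R^d$ with squared distances $2+2L_{xy}/(w_xw_y)$. Far degrees are at most $n+1$, and any two points have at most one common far neighbor. Lemma 3.2 applies. ∎

## B. Proof of Section 4

### B.1. Proof of Proposition 4.1

Let $\pi$ be a homomorphism from the additive group of $\mathbb F_Q$ onto a group $H$ of order $k$. Let $\operatorname{Tr}$ and $\operatorname{Nm}$ be the trace and norm from $\mathbb F_{Q^2}$ to $\mathbb F_Q$. For $(a,b,c)\in H\times\mathbb F_{Q^2}\times\mathbb F_Q$, define
$$\varphi_{a,b,c}(\xi)=a+\pi\big(\operatorname{Tr}(b\xi)+c\operatorname{Nm}(\xi)\big),\qquad\xi\in\mathbb F_{Q^2}.$$

If $c\ne0$, the argument of $\pi$ equals $c\operatorname{Nm}(\xi+b^Q/c)-\operatorname{Nm}(b)/c$. The norm takes the value $0$ once and each other value $Q+1$ times. With $\mu=Q(Q+1)/k$, the number of zeros of $\varphi_{a,b,c}$ for a nonzero triple is therefore as follows.

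| Triple | Number of zeros |
|---|---|
| $c\ne0$, $a\ne\pi(\operatorname{Nm}(b)/c)$ | $\mu$ |
| $c=0$, $b\ne0$ | $Q^2/k$ |
| Type I: $c\ne0$, $a=\pi(\operatorname{Nm}(b)/c)$ | $\mu-Q$ |
| Type II: $b=c=0$ | $0$ |

Restrict $c$ to a fixed set of $m$ values, and form the $kmQ^2$ points
$$z_{a,b,c}=\big(e_{\varphi_{a,b,c}(\xi)}\big)_{\xi}\oplus\sqrt{Q/k}\;e_c\ \in\ (\mathbb R^k)^{Q^2}\oplus\mathbb R^Q .$$
Their affine dimension is at most $Q^2(k-1)+Q-1\le kQ^2$. All have squared norm $Q^2+Q/k>\mu$. By the table, two of them have inner product $\mu$, unless the difference of their triples has type I or II, in which case the inner product is smaller. So the far pairs are exactly those of types I and II. Every far degree equals $(m-1)Q^2+k-1\le mQ^2-2$.

Now fix distinct triples $(a_1,b_1,c_1)$ and $(a_2,b_2,c_2)$. At most $2(k-1)$ common far neighbors have type II relative to one of them. Any other common far neighbor $(a,b,c)$ has $c\notin\{c_1,c_2\}$, is determined by $(b,c)$, and satisfies
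$$a_1-a_2+\pi\Big(\frac{\operatorname{Nm}(b-b_1)}{c-c_1}-\frac{\operatorname{Nm}(b-b_2)}{c-c_2}\Big)=0 .$$
For fixed $c$, the left side is $\varphi_{a',b',c'}(b)$ for a nonzero triple. Indeed, $c'\ne0$ if $c_1\ne c_2$. If $c_1=c_2$ and $b_1\ne b_2$, then $b'\ne0$. In the remaining case $a'\ne0$. There are thus at most $\mu$ solutions $b$, and the number of common far neighbors is at most
$$m\mu+2(k-1)\le\big(\tfrac9{64}+\tfrac14\big)mQ^2<\tfrac12mQ^2 .$$
Lemma 3.2 gives the first claim.

For the second claim, take $k=Q$ and subtract $1/Q$ from every coordinate. The points now span a linear space of dimension at most $(Q^2+1)(Q-1)\le Q^3$. Their squared norm is $(Q^2+1)(1-1/Q)$, and their minimum squared distance is $\alpha^2=2Q^2(1-1/Q)$. Place $j$ copies in mutually orthogonal subspaces. Points of different copies are at squared distance $(1+Q^{-2})\alpha^2$, so no new far pairs arise when $\varepsilon=Q^{-2}$. ∎

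### B.2. Proof of Theorem 4.2

Scale the minimum distance to $\sqrt2$, and use $W$ and $M$ from Appendix A.2. Lemma A.1 does not require admissibility. We may assume $\zeta:=(d^{3/2}/p)^{1/7}\le1$. Put $\kappa=(pd^{1/4})^{-1/7}$ and $L=\kappa^{-2}$. Then
$$\kappa d^{1/4}=L^3/p=\zeta,\qquad1\le L<p .$$

The function $\frac12y^\top Wy+p\sum_i(\kappa y_i-\log y_i)$ attains a minimum on the open positive orthant, because $W$ is entrywise nonnegative. At a minimizer,
$$y_i\big((Wy)_i+\kappa p\big)=p\quad\text{for all }i,$$
and in particular $y_i^2\le L$. Put $\gamma=\kappa/\bar y$, $Y=\operatorname{diag}(y)$ and $B=Y(W+\gamma J)Y$. Then $B\mathbf 1=p\mathbf 1$.

By Lemma A.1(2), the matrix $Y^2-B=Y(M-\gamma J)Y$ has at most one negative eigenvalue. So $B$ has at most one eigenvalue above $L$, and that eigenvalue is $p$. Hence $T=J-B+LI$ is positive semidefinite, with $T\mathbf 1=L\mathbf 1$. Its off-diagonal entries are at most $1$, and its diagonal entries lie in $[0,L+1]$.

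The Schur product theorem gives $\sum_{i,j}T_{ij}^3\ge0$. For the polynomial
$$\phi(t)=\tfrac14(2+3t-t^3)=\tfrac14(1+t)^2(2-t),$$
we obtain
$$\sum_{i\ne j}\phi(T_{ij})\le\tfrac12p^2+\tfrac34pL+\tfrac14p(L+1)^3\le\big(\tfrac12+3\zeta\big)p^2. \tag{3}$$

Every term on the left is nonnegative. A pair at the minimum distance has $T_{ij}=1-\gamma y_iy_j$, and $\phi(1-b)\ge1-b$ for $b\ge0$. The number of such ordered pairs is therefore at most
$$\big(\tfrac12+3\zeta\big)p^2+\gamma\sum_{i,j}y_iy_j=\big(\tfrac12+3\zeta+\kappa\bar y\big)p^2 .$$

It remains to show that $\bar y=O(d^{1/4})$. If $\gamma>\frac12$, then $\bar y<2\kappa\le2$. Otherwise,
$$\operatorname{tr}(Y^2-B)=(1-\gamma)\sum_iy_i^2\ge p\bar y^2/2 .$$
For $t\le1$ we have $(1-t)^2\le8+2(1+t)^2\le8+8\phi(t)$. Thus (3) gives
$$\|Y^2-B\|_2^2\le pL^2+\sum_{i\ne j}\big(8+8\phi(T_{ij})\big)=O(p^2).$$
This matrix has at most $d+1$ positive eigenvalues, so (1) yields $\bar y^4=O(d)$. ∎

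### B.3. Proof of Theorem 4.3

The following estimates also serve for Theorem 5.1.

**Lemma B.1.** *Let $X$ be admissible, with $p>2q$ and $\varepsilon\le\frac32$. Then*
$$\sigma-1\le200\,q\big(\sqrt{q\sigma}/p+\varepsilon\big), \tag{4}$$
$$\big(1-4(q/p)^{2/3}\big)\|F\|_2\le p^{1/2}q^{1/6}+4\varepsilon p\,(q/p)^{1/6}. \tag{5}$$
*If $\varepsilon=0$, then also*
$$\sum_i\frac1{1+s_i}\le d+1. \tag{6}$$

*Proof.* Each row of $F$ has fewer than $q$ nonzero entries. Since $p>2q$, any two points have a common near neighbor, so $W_{ij}\le3+4\varepsilon\le9$. Hence $s_i+f_i\le10f_i\le10\sqrt{q\sigma}$. Also $h_j\le r_j/p\le\sqrt{q\sigma}/p+\varepsilon$. Applying (2) at an index with $s_i=\sigma$ gives (4).

For (5), let $U_{ij}=(r_i+r_j)/p$, and let $G_+$ and $G_-$ be the entrywise positive and negative parts of $G$. Lemma A.1(1) gives the entrywise bounds $G_+\le I+U$ and $F\le G_-+U$. Since $\sum G_{ij}^3\ge0$, we have $\|G_-\|_3\le\|G_+\|_3$. Therefore
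$$\|F\|_3\le p^{1/3}+2\|U\|_3\le p^{1/3}+4p^{-2/3}\|r\|_3 .$$
Hölder's inequality and $r_i\le f_i+\varepsilon p$ give $\|r\|_3\le q^{2/3}\|F\|_3+\varepsilon p^{4/3}$. Hölder's inequality also gives $\|F\|_2\le(pq)^{1/6}\|F\|_3$. These three bounds imply (5).

For (6), let $P$ be the orthogonal projection onto the span of the eigenvectors of $M$ with positive eigenvalues. Then
$$1=M_{ii}\le\langle Pe_i,Me_i\rangle\le\sqrt{P_{ii}(1+s_i)} .$$
Now sum $P_{ii}\ge1/(1+s_i)$ and use $\operatorname{tr}P\le d+1$. ∎

*Proof of Theorem 4.3.* Let $X$ be a zero-loss set of size $p=N(d,q)$.

**Part 1.** The cross-polytope gives $p\ge2d$. By (4), $\sigma-1\le o(1)\sqrt\sigma$, so $\sigma\le1+o(1)$. Then (6) gives $p\le(2+o(1))d$.

**Part 2.** For the lower bound, let $Q$ be the largest prime at most $d^{1/3}$, so that $Q\sim d^{1/3}$. Apply Proposition 4.1 with $k=Q$ and $m=\min\{Q,\lfloor q/Q^2\rfloor\}\sim q/Q^2$.

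For the upper bound we may assume $p\ge qd^{1/3}$. Then $p/d\to\infty$, so $\sigma\to\infty$ by (6). Put $S=q^3/p^2$ and $R=q^2/p$. By (4), $\sigma=O(S)$. Thus $S\to\infty$ and $S/R=q/p\to0$. Define
$$\tau_i=\frac{s_i}S,\qquad\rho_i=\frac{r_i}R,\qquad\psi_i=\frac{2p}{R^2}\sum_jW_{ij}h_j .$$
Since $r_i^2\le qs_i$ and $qS=R^2$, we have $\rho_i\le\sqrt{\tau_i}=O(1)$. It follows that $|h_j|=O(R/p)$ and $|\psi_i|=O(1)$. All estimates here are uniform in the index.

Dividing (2) by $S^2=R^3/p$ gives
$$\tau_i^2\le\rho_i\psi_i+o(1). \tag{7}$$
The formula for $h$ gives
$$\bar\psi=\frac2{R^2}\sum_jr_jh_j\le2\overline{\rho^2}-\bar\rho^{\,2}\le2\overline{\rho^2}-2\bar\rho+1 .$$
So the bounded numbers $\Phi_i=\psi_i-2\rho_i^2+2\rho_i$ have average at most $1$.

We next show that, for $0<\rho\le\sqrt\tau$,
$$g(\rho):=\frac{\tau^2}\rho-2\rho^2+2\rho\ \ge\ \frac32-\frac1{2\tau}. \tag{8}$$
If $\tau\le\frac13$, the left side is positive and the right side is not. If $\tau>\frac13$, then
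$$\rho^2g'(\rho)=-\tau^2+\rho^2(2-4\rho)<-\tfrac19+\tfrac2{27}<0 .$$
Hence $g(\rho)\ge g(\sqrt\tau)=\sqrt\tau\,\big(1+(\sqrt\tau-1)^2\big)\ge\sqrt\tau$. The AM–GM inequality $2\sqrt\tau+1/\tau\ge3$ now proves (8).

We claim that, uniformly in $i$,
$$\Phi_i\ge\frac32-\frac1{2(\tau_i+1/S)}-o(1).$$
Since the $\Phi_i$ are bounded and $S\to\infty$, this holds for $\tau_i\le\tau_0$, where $\tau_0>0$ is a sufficiently small constant. For $\tau_i>\tau_0$, inequality (7) keeps $\rho_i$ bounded away from zero. Then $\psi_i\ge\tau_i^2/\rho_i-o(1)$, and the claim follows from (8).

Averaging the claim and using (6), we get
$$1-o(1)\le\frac Sp\sum_i\frac1{1+s_i}\le\frac{q^3(d+1)}{p^3},$$
which is the required upper bound.

**Part 3.** For the upper bound we may assume $p\ge dq^{1/3}$, so that $q/p\to0$. By (1) and (5),
$$\frac{p^2}{d+1}\le\|M\|_2^2=p+\|F\|_2^2\le(1+o(1))\,pq^{1/3}.$$

For the lower bound, write $\nu=3a/(2a+b)$ with integers $0<b\le a$. Let $\ell$ be the largest prime with $\ell^{2a+b}\le d$. Put $Q=m=\ell^a$ and $k=\ell^b$. Then $kQ^2\le d$ and $Q^3\le q$, and both ratios tend to $1$. Proposition 4.1 gives $p\ge kQ^3\sim dq^{1/3}$.

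**Part 4.** At least $p(p-q+1)/2$ pairs are at the minimum distance, and $p\ge q\gg d^{3/2}$. Theorem 4.2 gives $p\le(2+o(1))q$.

For the lower bound, let $n$ be the largest power of $4$ at most $d$, and put $m=\lfloor q/n\rfloor-17$. For large $d$ we have $17\le m\le n/2$. Take $m$ of the mutually unbiased bases of $\mathbb R^n$ described after Theorem 5.1, together with their negatives. This set $X$ has $2nm\sim2q$ points. Its near pairs are those with inner product $n^{-1/2}$, and each point lies in $n(m-1)$ of them.

Suppose that the far graph contains a complete bipartite graph with sides $U,V$ of sizes $1\le a\le b$, where $a+b=n(m+17)$. Then $4n\le nm/2\le b<nm+n$. Since $\sum_{x\in X}xx^\top=2mI$, we have $\|\sum_{x\in U}x\|^2\le2ma$, and likewise for $V$.

All inner products between $U$ and $V$ are nonpositive. For each point of $U$, at least $b-2n\ge b/2$ of them equal $-n^{-1/2}$. Therefore
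$$\frac{ab}{2\sqrt n}\le\Big|\Big\langle\sum_{x\in U}x,\sum_{x\in V}x\Big\rangle\Big|\le2m\sqrt{ab}.$$
This gives $a\le16m^2n/b\le32m\le16n$, so $a+b<n(m+17)$, a contradiction. Since $n(m+17)\le q$, Lemma 3.2 gives $N(d,q)\ge2nm$. ∎

## C. Proof of Section 5

### C.1. Proof of Theorem 5.1

**Upper bound.** We may assume $p\ge C(d+q)$, where $C=C(\theta)$ is large. Consider the matrix $M+\frac\varepsilon2J$. Its diagonal entries equal $1+\varepsilon/2$. Its other entries have absolute value at most $\varepsilon/2$ on near pairs and at most $F_{ij}$ on far pairs. Applying (1) and dividing by $(1+\varepsilon/2)^2$ gives
$$\frac{p^2}{d+1}\le p+\|F\|_2^2+\frac{\varepsilon^2p^2}4 .$$
With $c=(1-\theta^2)/4$ and $C$ large, it follows that
$$\|F\|_2^2\ge cp^2/d,\qquad\sigma\ge cp/d\ge2. \tag{9}$$

Since $\sigma\ge2$, inequality (4) gives $\sigma=O(q^3/p^2+\varepsilon q)$. Together with (9), this yields $p=O(qd^{1/3}+\varepsilon dq)$.

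For large $C$ we also have $4(q/p)^{2/3}\le\frac12$ and, by (9),
$$4\varepsilon p\,(q/p)^{1/6}\le8C^{-1/6}p/\sqrt d\le\tfrac14\|F\|_2 .$$
So (5) gives $\|F\|_2\le4p^{1/2}q^{1/6}$. Together with (9), this yields $p=O(dq^{1/3})$.

**Lower bound.** Put
$$T=\max\big\{q^{1/3},\ \min\{d^{1/3},\varepsilon^{-1/2}\}\big\},$$
with $\varepsilon^{-1/2}=\infty$ when $\varepsilon=0$. Then
$$dq/T^2=\min\big\{dq^{1/3},\ \max\{qd^{1/3},\varepsilon dq\}\big\}.$$
Since $N\ge\max\{d,q\}$, it suffices to prove $N\ge dq/(32T^2)$.

Let $Q$ be the power of $2$ with $T\le Q<2T$. If $\min\{d,q\}<8Q^2$, then $dq/T^2\le32\max\{d,q\}$, and we are done. Otherwise $8Q^2\le q\le Q^3$, so $m=\lfloor q/Q^2\rfloor$ satisfies $8\le m\le Q$. There are two cases.

- If $d\le Q^3$, let $k$ be the largest power of $2$ at most $d/Q^2$. Then $8\le k\le Q$, and the first bound of Proposition 4.1 gives $N\ge kmQ^2\ge dq/(4Q^2)$.
- If $d>Q^3$, then $d^{1/3}>T$, which forces $\varepsilon\ge T^{-2}\ge Q^{-2}$. The second bound of Proposition 4.1, with $j=\lfloor d/Q^3\rfloor$, gives $N\ge jmQ^3\ge dq/(4Q^2)$.

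In both cases $N\ge dq/(16T^2)$. ∎
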